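# Viscous approximation of underactuated rate-independent optimal control problems – Two actuators suffice for almost every isotropic friction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the optimal control of finite-dimensional rate-independent systems with a smooth, coercive, non-convex energy. The control is a load that enters linearly and takes values in a subspace $U$ of the state space. We ask whether viscous regularization approximates the problem governed by parametrized BV solutions. For the isotropic dissipation $\kappa\|\cdot\|$, with viscosity in the same norm, we prove that it does whenever $\dim U\ge2$, for all but countably many $\kappa$. This holds in every dimension and requires no continuity of optimal states. The proof corrugates the load, in the spirit of Nash and Kuiper, to construct recovery sequences whose loads converge strongly in $H^1$. Examples show that such sequences can fail to exist with one actuator for a whole interval of $\kappa$, with any number of actuators for an exceptional $\kappa$, and for $\ell^1$-dissipation with $U$ a hyperplane. For general dissipation potentials, we prove convergence provided that the Hessian of the energy is positive definite on $U^\perp$.

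## 1 Introduction

This paper concerns the optimal control of the rate-independent system

$$0\in\partial\mathcal R(\dot z(t))+\nabla\mathcal E(z(t))-\ell(t),\qquad z(0)=z_0,\tag{RIS}$$

in $\mathbb R^n$. The dissipation $\mathcal R$ is positively 1-homogeneous and the energy $\mathcal E$ may be non-convex. The control $\ell$ takes values in a subspace $U\subset\mathbb R^n$, whose dimension is the number of actuators. Solutions may jump and need not be unique. We understand them as parametrized balanced viscosity (BV) solutions [EM06, MRS12], a concept derived from the uniquely solvable system

$$0\in\partial\mathcal R(\dot z(t))+\varepsilon\dot z(t)+\nabla\mathcal E(z(t))-\ell(t),\qquad z(0)=z_0.\tag{RIS$_\varepsilon$}$$

To compute optimal controls, one replaces (RIS) by (RIS$_\varepsilon$). The main difficulty in justifying this is *reverse approximation*: a given BV solution has to be recovered as a limit of viscous solutions whose loads converge in the norm of the control cost, here $H^1$. Knees, Meyer and Sievers [KMS21] achieve this under two hypotheses. The system is fully actuated, that is, $U=\mathbb R^n$, and the solution is Lipschitz continuous in the physical time. However, a mechanical system usually has far fewer actuators than degrees of freedom, and non-convex energies produce jumps.

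We therefore ask how many actuators are needed when jumps are allowed. Our results are as follows.

1. **Isotropic friction.** Let $\mathcal R=\kappa\|\cdot\|$, as in the model example of [KMS21], and let $\dim U\ge2$. Then reverse approximation holds for all but countably many $\kappa$ (Theorem 4.1). The dimension $n$, the number of unstable directions of $\mathcal E$ and the position of $U$ are arbitrary.
2. **General dissipation.** Reverse approximation holds if $\nabla^2\mathcal E$ is positive definite on $U^\perp$ (Theorem 5.1). The case $U=\mathbb R^n$ removes the continuity hypothesis from the main theorem of [KMS21].
3. **Sharpness.** The first statement becomes false if one allows a single actuator, drops the exceptional values, or replaces the Euclidean norm by the $\ell^1$-norm (Section 7).

In the first two cases, viscous optimal values converge, and viscous minimizers converge strongly along subsequences (Theorem 6.1).

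The first statement is our main contribution. Its difficulty lies in the points of the yield surface at which the stress $\sigma=\ell-\nabla\mathcal E(z)$ is orthogonal to $U$. No admissible load reduces $\|\sigma\|$ there, so a small error can start a motion that the actuators cannot stop. Raising $\kappa^2$ by $\delta$ creates a safety margin, but it also changes the trajectory, which may use up the margin. A second actuator prevents this. An oscillating load of amplitude $\sqrt\delta$ orthogonal to $\sigma$ raises $\|\sigma\|^2$ by $\delta$ and leaves the mean motion unchanged. We show that this can be done at vanishing cost along any BV solution. A countability argument then returns us to the original friction coefficient.

We briefly discuss related work. Reverse approximation for energetic solutions goes back to [MR09]. Viscous regularization of optimal control problems with convex energy is studied in [SWW17] and, with an auxiliary control, in [MW20]. Existence of optimal BV solutions is shown in [KT18, KMS21]. Remark 6.4 of [KMS21] suggests that jumps call for discontinuous loads, but the usual solution concepts are unstable for such loads [AM23]. The thesis [And25] continues the study of viscous approximation and, to our knowledge, also requires a time-continuous optimal state. The recovery sequences of [BR17] concern energy-dissipation functionals and need not solve the viscous equation. We know of no earlier convergence theorem for underactuated non-convex systems of the form (RIS).

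Filling a quadratic defect by oscillations is the idea of Nash and Kuiper [Nas54, Kui55]. Its mechanical counterpart, the reduction of dry friction by transverse vibration, is well known, see e.g. [KS17]. Section 5 builds on the penalization of [KMS21], a stability estimate of the type used in [MT04], and a change of time as in [BR17].

**Plan of the paper.** Sections 2 and 3 contain the assumptions and the solution concept. Section 4 treats isotropic friction and Section 5 general dissipation potentials. Section 6 applies these results to optimal control, and Section 7 presents the counterexamples.

## 2 Notation and standing assumptions

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, $|A|$ for Lebesgue measure and $\operatorname{Var}$ for total variation. The orthogonal projections onto $U$ and $U^\perp$ are $P$ and $Q$. The state $z_0$ and the end time $T>0$ are fixed.

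**Energy.** The function $\mathcal E\in C^2(\mathbb R^n)$ has a locally Lipschitz Hessian and satisfies $\mathcal E(z)\ge c\|z\|^2-C$ with $c>0$.

**Dissipation.** The function $\mathcal R:\mathbb R^n\to[0,\infty]$ is convex, lower semicontinuous and positively 1-homogeneous, with $\mathcal R(0)=0$ and $\mathcal R\ge c\|\cdot\|$. We set $K:=\partial\mathcal R(0)$ and denote the projection onto $K$ by $\Pi_K$.

**Objective.** The functions $j:\mathbb R^n\to\mathbb R$ and $L:[0,T]\times\mathbb R^n\to\mathbb R$ are continuous and bounded from below. Moreover, $\beta>0$ and $\ell_d\in H^1(0,T;U)$.

## 3 The state system and its feasible processes

For each $\ell\in H^1(0,T;U)$, the system (RIS$_\varepsilon$) has a unique solution [KMS21, Prop. 3.1]. With $\sigma=\ell-\nabla\mathcal E(z)$, it reads $\varepsilon\dot z=\sigma-\Pi_K\sigma$. For $\mathcal R=\kappa\|\cdot\|$, this becomes

$$\dot z=\lambda\sigma,\qquad \varepsilon\lambda=\big(1-\kappa/\|\sigma\|\big)_+ .\tag{3.1}$$

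A *graph* is a continuous curve $\Gamma=(\hat t,\hat z):[0,S]\to[0,T]\times\mathbb R^n$ with $\hat t$ nondecreasing and onto. It defines $z(t):=\hat z(\hat t^{-1}(t))$ for all but countably many $t$, and we set $z(T):=\hat z(S)$. A continuous function of $t$ is identified with its graph.

A *process* is a pair $\pi=(\ell,\Gamma)$ with $\ell\in H^1(0,T;U)$. Processes form a separable pseudometric space under

$$\mathsf d(\pi_1,\pi_2):=\|\ell_1-\ell_2\|_{H^1}+d_F(\Gamma_1,\Gamma_2).$$

Here $d_F$ is the Fréchet distance, the infimum of the uniform distance over continuous nondecreasing reparametrizations.

**Definition 3.1.** A Lipschitz graph is a *parametrized BV solution* for the load $\ell$ if $\hat z(0)=z_0$ and there is a measurable $\mu\ge0$ such that, with $\hat\ell:=\ell\circ\hat t$,

$$\hat\sigma:=\hat\ell-\nabla\mathcal E(\hat z)\in\partial\mathcal R(\hat z')+\mu\hat z',\qquad\mu\,\hat t'=0\quad\text{a.e.}\tag{3.2}$$

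Up to the choice of parameter, these are the normalized solutions of [KMS21, Def. 3.6, Lem. 3.10]. We also adopt the constraints of that paper:

- $\mathcal F$ is the set of processes that are parametrized BV solutions with $\hat\sigma(0),\hat\sigma(S)\in K$.
- $\mathcal F_\varepsilon$ is the set of processes that solve (RIS$_\varepsilon$) with $\sigma(0)\in K$ and $\operatorname{dist}(\sigma(T),K)\le\varepsilon^{1/8}$.

**Proposition 3.2** ([KMS21, Thm. 3.5])**.** *Let $\varepsilon_k\searrow0$ and $(\ell_k,\Gamma_k)\in\mathcal F_{\varepsilon_k}$ with $\ell_k\rightharpoonup\ell$ in $H^1$. Then a subsequence of $(\Gamma_k)$ converges in $d_F$ to a graph $\Gamma$ with $(\ell,\Gamma)\in\mathcal F$.*

The constraints pass to the limit because the loads converge uniformly.

**Definition 3.3.** The *reverse approximation property* holds if $\operatorname{dist}(\pi,\mathcal F_\varepsilon)\to0$ as $\varepsilon\searrow0$ for every $\pi\in\mathcal F$.

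To verify it, we will construct processes $(\tilde\ell,\tilde\Gamma)$ with

$$d_F(\tilde\Gamma,\Gamma)\le C\eta,\qquad\|\tilde\ell-\ell\|_\infty\le C\sqrt\eta,\qquad\|\dot{\tilde\ell}\|_{L^2}^2\le\|\dot\ell\|_{L^2}^2+C\eta.\tag{3.3}$$

The distance of such processes from $(\ell,\Gamma)$ tends to zero uniformly as $\eta\searrow0$, since weak convergence together with convergence of norms implies strong convergence.

## 4 Reverse approximation with two actuators

In this section $\mathcal R=\kappa\|\cdot\|$ and $\dim U\ge2$. We write $\mathcal F(\kappa)$ and $\mathcal F_\varepsilon(\kappa)$ for the feasible sets.

**Theorem 4.1 (Two actuators suffice).** *There is an at most countable set $\mathcal N\subset(0,\infty)$, depending only on $\mathcal E$, $U$, $z_0$ and $T$, such that the reverse approximation property holds for every $\kappa\notin\mathcal N$.*

The main work is the following result, which has no exceptional values.

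**Proposition 4.2.** *For every $\kappa>0$ and every $\pi\in\mathcal F(\kappa)$,*
$$\lim_{\kappa'\searrow\kappa}\ \limsup_{\varepsilon\searrow0}\ \operatorname{dist}\big(\pi,\mathcal F_\varepsilon(\kappa')\big)=0.$$

### 4.1 Solutions that the actuators can stop

**Lemma 4.3.** *Let $\ell\in H^1(0,t_1;U)$ and $\dot z=\lambda\sigma$, where $\sigma=\ell-\nabla\mathcal E(z)$ and $0\le\lambda\in L^\infty$. Suppose that*

- *$\|\sigma\|\le\kappa$, with strict inequality at $0$ and $t_1$;*
- *$\lambda=0$ a.e. on $\{\|\sigma\|<\kappa\}$;*
- *$\|Q\nabla\mathcal E(z)\|<\kappa$ on $[0,t_1]$.*

*If $y_\varepsilon\to z(0)$, then for small $\varepsilon$ there are solutions $(\ell_\varepsilon,z_\varepsilon)$ of (3.1) with $z_\varepsilon(0)=y_\varepsilon$ and $(\ell_\varepsilon,z_\varepsilon)\to(\ell,z)$ in $H^1$. The loads $\ell_\varepsilon$ take values in $U$ and agree with $\ell$ at $0$ and $t_1$.*

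*Proof.* Set $R(k,y):=(k^2-\|Q\nabla\mathcal E(y)\|^2)^{1/2}$ and $\omega:=P\sigma/R(\kappa,z)\in H^1$. Then $\|\omega\|\le1$, with equality exactly where $\|\sigma\|=\kappa$. Let $\omega_i$ be the projection of $(1+1/i)\omega$ onto the unit ball. Since $\omega_i\to\omega$ uniformly and $\|\dot\omega_i\|\le(1+1/i)\|\dot\omega\|$, we have $\omega_i\to\omega$ in $H^1$.

The set $\{\|\omega_i\|=1\}$ is a neighborhood of $\{\|\omega\|=1\}$. Mollification therefore gives uniformly bounded smooth functions $\lambda_i\ge0$, supported in this set, with $\lambda_i\to\lambda$ in $L^2$. Let $i=i(\varepsilon)\to\infty$ so slowly that $k_\varepsilon:=\kappa/(1-\varepsilon\lambda_i)\to\kappa$ in $C^1$, and solve

$$\dot z_\varepsilon=\lambda_i\sigma_\varepsilon,\qquad\sigma_\varepsilon:=R(k_\varepsilon,z_\varepsilon)\,\omega_i-Q\nabla\mathcal E(z_\varepsilon),\qquad z_\varepsilon(0)=y_\varepsilon .$$

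Near the trajectory of $z$, the right-hand side is uniformly Lipschitz in the state. Gronwall's lemma gives $z_\varepsilon\to z$ uniformly, and hence in $H^1$. The load $\ell_\varepsilon:=\sigma_\varepsilon+\nabla\mathcal E(z_\varepsilon)$ takes values in $U$ and converges to $\ell$ in $H^1$. Where $\lambda_i>0$ we have $\|\sigma_\varepsilon\|=k_\varepsilon$, and elsewhere $\|\sigma_\varepsilon\|\le\kappa$. Thus (3.1) holds.

Near $0$ and $t_1$, the stress stays a fixed distance inside the yield surface. We can therefore correct the boundary values of $\ell_\varepsilon$ by vanishing multiples of cut-off functions without changing $z_\varepsilon$. □

### 4.2 Detours

Fix $\pi\in\mathcal F(\kappa)$ and set $g:=\|\hat\sigma\|^2-\kappa^2$ and $G:=\{g>0\}$. By (3.2), after a change of parameter,

$$\hat z'=\lambda\hat\sigma,\qquad\lambda\ge0,\qquad\lambda=0\text{ a.e. on }\{g<0\},\qquad\hat t'+\|\hat\ell'\|+\lambda=1.\tag{4.1}$$

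Each component $I$ of $G$ is an open interval at whose ends $g$ vanishes. On $I$, the functions $\hat t$ and $\hat\ell$ are constant and $\lambda=1$. With the Lipschitz function $a:=\nabla^2\mathcal E(\hat z)\hat\sigma$, we have $g'=-2\langle a,\hat\sigma\rangle$ on $I$. Together with Rolle's theorem, this gives

$$|g''|\le C,\qquad|g'|\le C|I|\qquad\text{a.e. on }I.\tag{4.2}$$

Constants $C$ depend only on the data and on $\pi$. We use three small parameters, chosen in this order:

- $\theta$, which is small compared with these constants;
- $\eta$, the desired accuracy;
- $\delta$, which defines the new friction coefficient $\kappa_\delta:=(\kappa^2+\delta)^{1/2}$.

The symbols $O$ and $o$ refer to $\delta\searrow0$ for fixed $\theta$ and $\eta$. They are uniform over all steps of the construction.

A *detour* on $[s_0,s_1]\subset[0,S]$ consists of a bounded measurable function $c$ with values in $U$ and a solution of

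$$z'=\lambda(\sigma+c),\qquad\sigma:=\hat\ell-\nabla\mathcal E(z).$$

Thus $\sigma$ denotes the stress without the additional load $c$. We set $e:=z-\hat z$ and $\Xi(s):=\int_{s_0}^s\lambda c$, and define the *slack*

$$\varrho:=\delta+\min\{\kappa^2,\|\hat\sigma\|^2\}-\|\sigma\|^2=\delta-g_++\|\hat\sigma\|^2-\|\sigma\|^2 .$$

The slack is a locally Lipschitz function of $(s,z)$. As long as $\|c\|,\|e\|\le1$, the definitions give

$$\|e'-\lambda c\|\le C\|e\|,\qquad|\varrho-\delta+g_+|\le C\|e\|,\qquad|\varrho'+g_+'-2\lambda\langle a,c\rangle|\le C\|e\|.\tag{4.3}$$

A detour is a *slip* if $c$ is piecewise Lipschitz, $\varrho$ is positive at both ends, $P(\sigma+c)$ is bounded away from zero, and

$$2\langle\sigma,c\rangle+\|c\|^2=\varrho.\tag{4.4}$$

Its *cost* is $V:=\|c(s_0)\|+\operatorname{Var}c+\|c(s_1)\|>0$.

**Lemma 4.4.** *Let a slip and initial states $y_\varepsilon\to z(s_0)$ be given. Then there are viscous solutions for $\kappa_\delta$ that start at $y_\varepsilon$ and have duration $\hat t(s_1)-\hat t(s_0)+2V$. Their states converge uniformly to a reparametrization of $z$. Their loads run in $U$ from $\hat\ell(s_0)$ to $\hat\ell(s_1)$ and satisfy*

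$$\limsup_{\varepsilon\searrow0}\int\|\dot\ell_\varepsilon\|^2\,dt\le\int_{\hat t(s_0)}^{\hat t(s_1)}\|\dot\ell\|^2\,dt+V.\tag{4.5}$$

*Proof.* Introduce a new time by $dt=\big(\hat t'+\|c'\|+V/(s_1-s_0)\big)ds$. At each discontinuity of $c$, freeze $s$ and interpolate $c$ linearly at unit speed. Do the same to switch $c$ on at $s_0$ and off at $s_1$. This gives the stated duration. The load $\hat\ell+c$ satisfies the bound in (4.5), because

$$\|\hat\ell'+c'\|^2\le\big(\|\dot\ell(\hat t)\|^2\hat t'+\|c'\|\big)\big(\hat t'+\|c'\|\big).$$

By (4.4), $\|\sigma+c\|\le\kappa_\delta$, with equality where $\lambda>0$. By convexity, the inequality persists on the inserted intervals. It is strict at the two ends, since the slack is positive there. Finally, $\|Q\nabla\mathcal E(z)\|<\kappa_\delta$ because $P(\sigma+c)\neq0$ along the slip. Lemma 4.3 now applies. □

For a unit vector $\mathbf n\in U$ and $\varrho>0$, equation (4.4) has the two solutions

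$$c=b_\pm\mathbf n,\qquad b_\pm:=-q\pm\sqrt{q^2+\varrho},\qquad q:=\langle\sigma,\mathbf n\rangle.\tag{4.6}$$

They satisfy $b_-<0<b_+$ and $|\langle\sigma+c,\mathbf n\rangle|\ge\sqrt\varrho$, as well as

$$|b_\pm'|\le2|q'|+|\varrho'|/\sqrt\varrho .\tag{4.7}$$

### 4.3 Three types of steps

A *node* is a point $(s_0,z(s_0))$ with $\varrho_0:=\varrho(s_0)\ge0$ and $\|e(s_0)\|\le\sqrt\theta\,\delta$. By (4.3) and the smallness of $\theta$,

$$|\varrho-\delta+g_+|\le\delta/8\qquad\text{wherever }\|e\|\le C\sqrt\theta\,\delta.\tag{4.8}$$

From each node with $s_0<S$, we construct a detour on some interval $[s_0,s_1]$ such that $\varrho(s_1)\ge0$ and

$$\|e(s_1)\|\le\exp\big(C(s_1-s_0)\big)\big(\|e(s_0)\|+C\theta\delta\,(s_1-s_0)\big).\tag{4.9}$$

Here $C$ is independent of $\theta$, $\eta$ and $\delta$.

**Long steps.** These cover most of $[0,S]\setminus G$ at low cost. Set $\hat p:=P\hat\sigma$. Lebesgue's differentiation theorem and Egorov's theorem provide a compact set $\Lambda\subset(0,S)\setminus G$ with $|[0,S]\setminus(G\cup\Lambda)|\le\eta$ and

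$$\sup_{s_0\in\Lambda}\frac1h\int_{s_0}^{s_0+h}\big(|\lambda-\lambda(s_0)|+\|\hat p'-\hat p'(s_0)\|+\mathbf 1_G\big)\,ds\to0\quad\text{as }h\searrow0.\tag{4.10}$$

We may also arrange that the nonzero values of $\lambda$ and $\|\hat p\|$ on $\Lambda$ are bounded away from zero. Since $\hat p'=0$ a.e. on $\{\hat p=0\}$, we may assume that $\hat p'=0$ on $\Lambda\cap\{\hat p=0\}$.

**Lemma 4.5.** *From a node with $s_0\in\Lambda$, there is a slip of length $h:=s_1-s_0=\sqrt\delta/\eta$ that satisfies (4.9), $e=O(\delta)$ and $V\le7\sqrt\delta$.*

*Proof.* By (4.8), $\varrho_0\in[\frac78\delta,\frac98\delta]$. A component of $G$ that meets $[s_0,s_1]$ begins at or after $s_0$. By (4.10), applied with $2h$, it has length $o(h)$. Hence $g_+'=o(\sqrt\delta)$ on $[s_0,s_1]$ by (4.2). As long as $\|c\|\le2\sqrt\delta$, it follows from (4.3) that

$$e=O(\delta),\qquad(\sigma-\hat\sigma)'=O(\sqrt\delta),\qquad\varrho'=2\lambda\langle a(s_0),c\rangle+o(\sqrt\delta).\tag{4.11}$$

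We define $c$ by a feedback law that is Lipschitz in $(s,z)$ between switching points. In both cases below, (4.11) keeps this law well defined and yields $\|c\|=\sqrt{\varrho_0}+o(\sqrt\delta)$. By continuation, the detour then exists on all of $[s_0,s_1]$. We will also achieve

$$\Xi(s_1)=o(\delta h),\qquad\int_{s_0}^{s_1}\lambda\,\Xi\,ds=o(\delta h).\tag{4.12}$$

This implies (4.9), because

$$e'=\lambda c-\lambda\nabla^2\mathcal E(\hat z(s_0))\big(e(s_0)+\Xi\big)+O(\delta^{3/2}).$$

Choose $s'\le s''$ at which $\int_{s_0}^s\lambda$ reaches one quarter and three quarters of its final value. Let $b:=-\sqrt{\varrho_0}$ on $(s',s'')$ and $b:=\sqrt{\varrho_0}$ elsewhere. Then $\xi(s):=\int_{s_0}^s\lambda b$ is $O(\delta)$, and

$$\xi(s_1)=0,\qquad\int_{s_0}^{s_1}\lambda\xi\,ds=0,\qquad\int_{s_0}^{s_1}\xi\,ds=o(\delta h).\tag{4.13}$$

If $\lambda(s_0)>0$, the last relation follows from the second one and (4.10). If $\lambda(s_0)=0$, it holds because $\xi=o(\delta)$.

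*Case 1: $\hat p(s_0)\ne0$.* Set $\mathbf v:=\hat p(s_0)/\|\hat p(s_0)\|$. Since $\dim U\ge2$, there is a unit vector $\mathbf n\in U$ orthogonal to $\mathbf v$. Take $c=b\mathbf n+\alpha\mathbf v$, where $\alpha$ is the root of smaller modulus of

$$\alpha^2+2\alpha\langle\sigma,\mathbf v\rangle=D:=\varrho-\varrho_0-2b\langle\sigma,\mathbf n\rangle.$$

This equation is (4.4). By (4.10) and (4.11), $D=O(\delta)$ and $\alpha=D/(2\|\hat p(s_0)\|)+O(\delta^{3/2})$. More precisely,

$$D=2\langle a(s_0),\mathbf n\rangle\,\xi-2\langle\hat p'(s_0),\mathbf n\rangle\,b\,(s-s_0)+o(\delta).$$

Integration by parts gives $\int\lambda b\,(s-s_0)\,ds=-\int\xi\,ds$. Thus (4.13) yields $\int\lambda\alpha\,ds=o(\delta h)$, and (4.12) follows.

Between switching points $\alpha'=O(\sqrt\delta)$, so $V\le6\sqrt{\varrho_0}+O(\delta)\le7\sqrt\delta$. Finally, $\varrho(s_1)=\varrho_0+o(\delta)>0$ and $P(\sigma+c)=\hat p(s_0)+o(1)$. Hence the detour is a slip.

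*Case 2: $\hat p(s_0)=0$.* Choose a unit vector $\mathbf n\in U$ orthogonal to $a(s_0)$, and use (4.6). Since $\hat p'(s_0)=0$, relations (4.10) and (4.11) give, for every choice of signs,

$$|q|+\operatorname{Var}q=o(\sqrt\delta),\qquad\operatorname{Var}\varrho=o(\delta),\qquad b_\pm=\pm\sqrt{\varrho_0}+o(\sqrt\delta).$$

Use $b_-$ on $(s',s^*)$ and $b_+$ elsewhere. The number $\langle\Xi(s_1),\mathbf n\rangle$ depends continuously on $s^*$. It is nonnegative for $s^*=s'$ and nonpositive for $s^*=s_1$, so we can choose $s^*$ with $\Xi(s_1)=0$. This forces $\int_{s''}^{s^*}\lambda=o(h)$. Hence $\Xi=\xi\mathbf n+o(\delta)$, and (4.12) follows from (4.13). By (4.7), $V\le6\sqrt{\varrho_0}+o(\sqrt\delta)\le7\sqrt\delta$. □

**Short steps.** Set $r:=\theta\delta$. At a node with $s_0\notin\Lambda$, define $w_0:=(\varrho_0+r^2)^{1/2}$, so that $r\le w_0\le\sqrt{2\delta}$. Let $h>0$ be maximal with

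$$h\le\theta w_0,\qquad\int_{s_0}^{s_0+h}|g_+'|\,ds\le\frac{w_0^2}8,\qquad(s_0,s_0+h)\subset(0,S)\setminus\Lambda.\tag{4.14}$$

We call $[s_0,s_0+h]$ the *core* of the step. On the core, every detour from the node with $\|c\|\le2w_0$ satisfies

$$\|e\|\le2\sqrt\theta\,\delta,\qquad\operatorname{Var}\sigma\le w_0/10,\qquad\operatorname{Var}\varrho\le w_0^2/5.\tag{4.15}$$

Indeed, the first bound follows from $\|\Xi\|\le4\theta\delta$ and (4.3), and the second from $\|\sigma'\|\le C$. For the third, use (4.3), (4.14) and $h(\|c\|+\|e\|)\le C\sqrt\theta\,w_0^2$.

In the next two lemmas, $\mathbf n\in U$ is a unit vector orthogonal to $\sigma(s_0)$. Thus $|q|\le w_0/10$ on the core.

**Lemma 4.6.** *From a node with $s_0\notin\Lambda$ and $\varrho_0\ge r^2$, there is a slip on the core that satisfies (4.9), $\|c\|\le2w_0$ and $V\le Cw_0$.*

*Proof.* Use (4.6). Since $\varrho_0\ge w_0^2/2$, the bounds (4.15) give $\varrho\ge\frac3{10}w_0^2$ and $|b_\pm|\le\frac65w_0$. Hence the detour exists on the whole core. Use $b_+$ first and $b_-$ afterwards, and choose the switching point by the intermediate value theorem so that $\Xi(s_1)=0$. Then (4.9) follows from (4.3) and $\|\Xi\|\le4\theta\delta$. The bound on $V$ follows from (4.7) and (4.15). □

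**Pushes.** If the slack is almost exhausted, we prescribe a small load pulse and let the viscous system perform the jump.

**Lemma 4.7.** *Consider a node with $\varrho_0<r^2$, a sequence $\varepsilon\searrow0$ and initial states $y_\varepsilon\to z(s_0)$. Along a subsequence, there are viscous solutions for $\kappa_\delta$, starting at $y_\varepsilon$, with the following properties.*

*(i) Their duration is at most $6r$. Their loads lie in $U$, begin and end at $\hat\ell(s_0)$, stay within $2r$ of this value, and satisfy $\int\|\dot\ell_\varepsilon\|^2dt=4r$.*

*(ii) Up to reparametrization, their states converge uniformly to a detour on an interval $[s_0,s_1]\subset G$ that contains the core. This detour satisfies (4.9), $\varrho(s_1)\ge0$, $\|c\|\le2r$ and $\|e\|\le C\sqrt\theta\,\delta$.*

We assign the cost $V:=4r$ to a push.

*Proof.* By (4.8), $g(s_0)>\frac34\delta$. Thus $s_0$ lies in a component $I$ of $G$. By the second condition in (4.14), so does the core.

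Apply the load $\ell_\varepsilon(t)=\hat\ell(s_0)+\zeta(t)\mathbf n$. The function $\zeta$ rises from $0$ to $2r$ at unit speed, remains constant for a time $r$, returns to $0$ at unit speed, and remains zero for a time $r$. With the multiplier $\lambda_\varepsilon$ from (3.1), set $s_\varepsilon(t):=s_0+\int_0^t\lambda_\varepsilon$.

As long as $s_\varepsilon\in I$, the viscous state, viewed as a function of $s_\varepsilon$, is a detour with $\|c\|\le2r$. By (4.3),

$$\|e(s)\|\le\exp\big(C(s-s_0)\big)\big(\|y_\varepsilon-\hat z(s_0)\|+2r(s-s_0)\big)\le C\sqrt\theta\,\delta.\tag{4.16}$$

Moreover,

$$\|\ell_\varepsilon-\nabla\mathcal E(z_\varepsilon)\|^2-\kappa_\delta^2=\zeta^2+2\zeta q-\varrho.\tag{4.17}$$

Where $g<\delta/2$, (4.8) gives $\varrho\ge\frac38\delta$, whereas $\zeta^2+2\zeta q\le C\theta\delta$. So $\lambda_\varepsilon=0$ there, and $s_\varepsilon$ never leaves $I\cap\{g\ge\delta/2\}$. In particular, $\int\lambda_\varepsilon\,dt\le S$.

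Each of the two intervals on which $\zeta$ is constant therefore contains a time at which $\lambda_\varepsilon\le S/r$. Call these times $t_\varepsilon'$ and $t_\varepsilon''$, and stop the solution at $t''_\varepsilon$. At both times, the positive part of (4.17) tends to zero with $\varepsilon$.

Along a subsequence, $s_\varepsilon(t'_\varepsilon)\to s'$, $s_\varepsilon(t_\varepsilon'')\to s_1$, and the functions $c$, extended by zero, converge weakly-$*$. The states converge to a detour, which satisfies (4.9) by (4.16). Furthermore,

$$\varrho(s_1)\ge0,\qquad\varrho(s')\ge4r^2+4r\,q(s').$$

Suppose that $s'$ lies in the core. Since $w_0^2<2r^2$, (4.15) gives $\varrho(s')<2r^2$ and $4r^2+4rq(s')>3r^2$, a contradiction. Hence $s_1\ge s'>s_0+h$. □

### 4.4 Concatenation of the steps

Fix a sequence $\varepsilon\searrow0$ and start at the node $(0,z_0)$. At each node, make a long step if $s_0\in\Lambda$, a push if $\varrho_0<r^2$, and a short step otherwise. Continue the viscous solutions by Lemma 4.4 or Lemma 4.7, passing to a subsequence at each push.

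Iteration of (4.9) gives $\|e\|\le C\theta\delta\le\sqrt\theta\,\delta$ at the end of every step. Thus each step ends at a node. This is the last smallness requirement on $\theta$, and from now on constants may depend on $\theta$.

Call a short step *truncated* if it ends in $\Lambda\cup\{S\}$. Such a step is either the last one or is followed by a long step. Every other short step, and every push, has length at least $\min\{\theta r,r^2/C\}$. Hence we reach $S$ after finitely many steps.

**Lemma 4.8.** *The total cost of all steps is at most $C\eta+o(1)$.*

*Proof.* There are at most $S\eta/\sqrt\delta$ long steps. Together with the truncated short steps, they cost at most $C\eta+C\sqrt\delta$.

Along the concatenated detour, define

$$w:=\max\{\varrho+r^2,\ r^2/4\}^{1/2},$$

and let $A$ be the set of points outside the long steps at which $w>r/2$. By (4.8), $g\le2\delta$ on $A$.

Each remaining step costs at most $Cw_0$. By (4.15), $w^2/w_0^2\in[\frac45,\frac65]$ on its core. Moreover, one of the first two conditions in (4.14) is an equality. Therefore

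$$w_0\le C\int_{s_0}^{s_0+h}\Big(1+\frac{|g_+'|}{w}\Big)ds .$$

The interiors of these cores are disjoint and lie in $A\setminus\Lambda$. This set has measure at most $\eta+|\{0<g\le2\delta\}|=\eta+o(1)$. Since $g_+'=0$ a.e. outside $G$, it remains to show that

$$\int_{A\cap G}\frac{|g'|}{w}\,ds=o(1).\tag{4.18}$$

Let $I$ be a component of $G$. Long steps begin outside $G$, so the part $I'$ of $I$ that they do not cover is an interval. On $I'$ we have $\|c\|+\|e\|\le Cw$ and $w\le C\sqrt\delta$. By (4.3),

$$\big|w'+g'/(2w)\big|\le C\qquad\text{a.e. on }A\cap I'.$$

Let $\Phi$ be the truncation of $g'$ to the interval $[-(w-r/2),\,w-r/2]$. This function is Lipschitz on $I'$ and vanishes outside $A$. By (4.2), $|\Phi|\le C\min\{\sqrt\delta,|I|\}$.

At almost every point of $A\cap I'$, there are two possibilities. If $|g'|>w-r/2$, then $\Phi'=\operatorname{sgn}(g')\,w'$. Otherwise, $\Phi'=g''$ and $|g'|\le w$. In both cases,

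$$\frac{|g'|}{2w}\le C-\Phi' .$$

Since $\Phi'=0$ a.e. on $I'\setminus A$, integration and summation over the components yield

$$\int_{A\cap G}\frac{|g'|}{w}\,ds\le C\,|\{0<g\le2\delta\}|+C\sum_I\min\{\sqrt\delta,|I|\}.$$

Both terms tend to zero, the second because $\sum_I|I|\le S$. This proves (4.18). □

*Proof of Proposition 4.2.* Given $\eta$, let $\delta$ be so small that the total cost is at most $C_1\eta$, with $C_1$ independent of $\eta$. The constructed viscous solutions then have duration at most $T':=T+2C_1\eta$. Their initial stress is $\hat\sigma(0)$. By (4.8), $\varrho(S)\ge\frac78\delta$, so for small $\varepsilon$ their final stress lies strictly inside the yield surface. We extend state and load by constants up to time $T'$.

In the limit $\varepsilon\searrow0$, the parameter $s$ is visited at times in $[\hat t(s),\hat t(s)+2C_1\eta]$. At these times, the state is within $O(\delta)$ of $\hat z(s)$, and the load is within $C\sqrt\delta$ of $\ell(\hat t(s))$. By (4.5) and Lemma 4.7,

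$$\limsup_{\varepsilon\searrow0}\int_0^{T'}\|\dot\ell_\varepsilon\|^2dt\le\|\dot\ell\|^2_{L^2}+C_1\eta.$$

Rescale time linearly to $[0,T]$. This multiplies the viscosity by the fixed factor $T/T'$. Since $\ell$ is Hölder continuous with exponent $1/2$, we obtain feasible viscous processes for $\kappa_\delta$ that satisfy (3.3).

Thus, for all sufficiently small $\delta$, every null sequence of viscosities has a subsequence along which such processes exist. Letting $\eta\searrow0$ proves the claim. □

*Proof of Theorem 4.1.* For any process $\pi$, set

$$F(\pi,\kappa):=\min\Big\{1,\ \limsup_{\varepsilon\searrow0}\operatorname{dist}\big(\pi,\mathcal F_\varepsilon(\kappa)\big)\Big\}.$$

This function is 1-Lipschitz in $\pi$. Let $(\pi_i)$ be a dense sequence of processes. For rational $\gamma$, define

$$\mathcal N_{i,\gamma}:=\Big\{\kappa>0:\ \limsup_{\kappa'\searrow\kappa}F(\pi_i,\kappa')<\gamma<F(\pi_i,\kappa)\Big\}.$$

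Every point of $\mathcal N_{i,\gamma}$ is the left end of an open interval that does not meet $\mathcal N_{i,\gamma}$. These intervals are pairwise disjoint, so the set is at most countable. Let $\mathcal N$ be the union of all $\mathcal N_{i,\gamma}$.

Suppose that $\pi\in\mathcal F(\kappa)$ and $F(\pi,\kappa)=3d>0$. Choose $\pi_i$ within distance $d$ of $\pi$. Then $F(\pi_i,\kappa)\ge2d$, whereas $\limsup_{\kappa'\searrow\kappa}F(\pi_i,\kappa')\le d$ by Proposition 4.2. Hence $\kappa\in\mathcal N$. □

## 5 Reverse approximation for general dissipation potentials

For general $\mathcal R$, we require convexity in the unactuated directions. Example 7.3 shows that this hypothesis cannot simply be dropped.

**Theorem 5.1.** *Let $\pi\in\mathcal F$, and suppose that $\langle\nabla^2\mathcal E(\hat z(s))v,v\rangle>0$ for all $s\in[0,S]$ and all $v\in U^\perp\setminus\{0\}$. Then $\operatorname{dist}(\pi,\mathcal F_\varepsilon)\to0$ as $\varepsilon\searrow0$.*

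*Proof.* (i) *An approximate viscous solution.* Parametrize so that $\hat t'+\|\hat z'\|=1$. Given $\eta\in(0,\frac12)$, pass to the parameter $(1-\eta)\hat t(s)+\eta Ts/S\in[0,T]$. Denote load, state and stress in this parameter by $\bar\ell$, $\bar z$ and $\bar\sigma$. Then $\|\bar\ell'\|_{L^2}^2\le\|\dot\ell\|_{L^2}^2/(1-\eta)$ and $\|\bar z'\|\le M:=S/(\eta T)$.

Set $\nu:=\bar\sigma-\Pi_K\bar\sigma$. By (3.2), $\Pi_K\bar\sigma\in\partial\mathcal R(\bar z')$ and $\nu=\|\nu\|\bar z'/M$. The set $\{\nu\ne0\}$ has measure at most $\eta T$, and $\bar\ell'=0$ on it.

Let $s_\varepsilon:[0,T_\varepsilon]\to[0,T]$ be the increasing bijection with

$$\dot s_\varepsilon=\max\{1,\ \|\nu(s_\varepsilon)\|/(\varepsilon M)\},$$

and set $s_\varepsilon:=T$ on $[T_\varepsilon,T]$. Then $0\le s_\varepsilon(t)-t\le\eta T$. The functions $\tilde\ell:=\bar\ell\circ s_\varepsilon$ and $\tilde z:=\bar z\circ s_\varepsilon$ satisfy (3.3), uniformly in $\varepsilon$. Moreover,

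$$\varepsilon\rho_\varepsilon\in\partial\mathcal R(\dot{\tilde z})+\varepsilon\dot{\tilde z}+\nabla\mathcal E(\tilde z)-\tilde\ell,\tag{5.1}$$

where $\rho_\varepsilon:=\big[(1-\|\nu\|/(\varepsilon M))_+\,\bar z'\big]\circ s_\varepsilon$ on $[0,T_\varepsilon]$ and $\rho_\varepsilon:=0$ afterwards. In particular, $\|\rho_\varepsilon\|\le M$.

(ii) *Feedback.* By the hypothesis and compactness, there are $k,\alpha>0$ such that $\nabla^2\mathcal E+kP\ge\alpha\,\mathrm{Id}$ near the trajectory. Solve (RIS$_\varepsilon$) with the $U$-valued load

$$\ell_\varepsilon:=\tilde\ell-kPe,\qquad e:=z_\varepsilon-\tilde z.$$

As long as $e$ is small,

$$B:=\mathcal E(z_\varepsilon)-\mathcal E(\tilde z)-\langle\nabla\mathcal E(\tilde z),e\rangle+\tfrac k2\|Pe\|^2\ge\tfrac\alpha2\|e\|^2.$$

Its derivative is

$$\dot B=\langle\nabla\mathcal E(z_\varepsilon)-\nabla\mathcal E(\tilde z)+kPe,\dot e\rangle+\langle\nabla\mathcal E(z_\varepsilon)-\nabla\mathcal E(\tilde z)-\nabla^2\mathcal E(\tilde z)e,\dot{\tilde z}\rangle.$$

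By (5.1), the monotonicity of $\partial\mathcal R$ and the Lipschitz continuity of the Hessian,

$$\dot B+\varepsilon\|\dot e\|^2\le C\|\dot{\tilde z}\|B-\varepsilon\langle\rho_\varepsilon,\dot e\rangle.$$

The weight $m_\varepsilon(t):=\exp(-C\int_0^t\|\dot{\tilde z}\|)$ takes values in $[\exp(-CS),1]$, and

$$m_\varepsilon(t)B(t)+\varepsilon\int_0^tm_\varepsilon\|\dot e\|^2\le-\varepsilon\int_0^t\langle m_\varepsilon\rho_\varepsilon,\dot e\rangle.\tag{5.2}$$

Young's inequality gives $\|\dot e\|_{L^2}\le C_\eta$ and $\|e\|_\infty\le C_\eta\sqrt\varepsilon$. For small $\varepsilon$, the solution therefore exists on $[0,T]$ and belongs to $\mathcal F_\varepsilon$.

(iii) *Strong convergence.* On $[0,T_\varepsilon]$ we can write $m_\varepsilon\rho_\varepsilon=\chi_\varepsilon\circ s_\varepsilon$. By dominated convergence, $\chi_\varepsilon$ has a limit $\chi_0$ in $L^2(0,T)$. Let $\chi\in C_c^1(0,T;\mathbb R^n)$. Using $\dot s_\varepsilon\ge1$ on $[0,T_\varepsilon]$ and integrating by parts, we find

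$$\Big|\int_0^T\langle m_\varepsilon\rho_\varepsilon,\dot e\rangle\Big|\le\|\chi_\varepsilon-\chi\|_{L^2}\|\dot e\|_{L^2}+\|\chi'\|_{L^1}\|e\|_\infty.$$

Letting $\varepsilon\searrow0$ and then $\chi\to\chi_0$ shows that the left-hand side tends to zero. By (5.2), $e\to0$ in $H^1$. Hence $(\ell_\varepsilon,z_\varepsilon)$ satisfies (3.3) for all small $\varepsilon$. Since $\eta$ was arbitrary, the proof is complete. □

## 6 Approximation of the optimal control problem

Consider the objective

$$J(\pi):=j(z(T))+\int_0^TL(t,z(t))\,dt+\frac\beta2\|\ell-\ell_d\|^2_{H^1}.$$

Its first two terms are continuous with respect to $d_F$. Indeed, convergence of graphs implies convergence of the final states and bounded convergence of the states almost everywhere. For $U=\mathbb R^n$, $L=0$ and $\ell_d=0$, minimization of $J$ over $\mathcal F$ and $\mathcal F_\varepsilon$ gives the two problems of [KMS21].

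**Theorem 6.1 (Convergence of global minimizers).** *Suppose that $\ell_0-\nabla\mathcal E(z_0)\in K$ for some $\ell_0\in U$, and that one of the following conditions holds:*

*(a) $\mathcal R=\kappa\|\cdot\|$, $\dim U\ge2$, and $\kappa$ lies outside the at most countable set $\mathcal N$ of Theorem 4.1;*

*(b) $\nabla^2\mathcal E(z)$ is positive definite on $U^\perp$ for every $z$.*

*Then $J$ attains its minimum on $\mathcal F$ and on each $\mathcal F_\varepsilon$, and*

$$\lim_{\varepsilon\searrow0}\ \min_{\mathcal F_\varepsilon}J=\min_{\mathcal F}J.$$

*Every sequence of viscous minimizers with $\varepsilon\searrow0$ has a subsequence that converges in $\mathsf d$ to a minimizer on $\mathcal F$. In particular, the controls converge strongly in $H^1$ along this subsequence.*

*Proof.* We follow the argument of [KMS21, Thm. 6.3]. The constant process $(\ell_0,z_0)$ is feasible for every $\varepsilon$. The viscous state depends continuously on the load in the uniform norm, so the direct method gives minimizers $\pi_\varepsilon$. Their loads are bounded in $H^1$. By Proposition 3.2, along a subsequence the loads converge weakly and the graphs converge, with limit $\pi^*\in\mathcal F$.

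Let $\pi\in\mathcal F$. Weak lower semicontinuity and Theorem 4.1 or 5.1 give

$$J(\pi^*)\le\liminf J(\pi_\varepsilon)\le\limsup J(\pi_\varepsilon)\le J(\pi).$$

Thus $\pi^*$ is optimal. Taking $\pi=\pi^*$ shows that the values converge, and the limit does not depend on the subsequence. Since the state terms converge, so does $\|\ell_\varepsilon-\ell_d\|_{H^1}$. Hence the loads converge strongly. □

The set $\mathcal N$ does not depend on the objective. Moreover, by Proposition 4.2, every feasible process for an exceptional $\kappa$ can still be approximated if the viscous model uses a slightly larger friction coefficient.

## 7 Sharpness of the assumptions

In the first two examples, $U=\mathbb R^m\times\{0\}\subset\mathbb R^{m+2}$. We write $x$ for the component of $z$ in $U$ and $p:=P\sigma$. On $U^\perp$ we use polar coordinates with radius $y$ and angle $\varphi$. The energies are specified near the trajectories and extended smoothly with quadratic growth. The constants $c,C>0$ do not depend on $\varepsilon$.

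**Example 7.1 (One actuator does not suffice).** *For $n=3$ and $\dim U=1$, there are $\mathcal E$, $z_0$ and $T$ such that reverse approximation fails for $\mathcal R=\kappa\|\cdot\|$ and every $\kappa\in(2,3)$.*

Let $\zeta$ be smooth and nondecreasing, with $\zeta=0$ on $(-\infty,\frac13]$ and $\zeta=1$ on $[\frac23,\infty)$. For $\kappa$ near $[2,3]$, set

$$Y(x,\kappa):=(1-\zeta(x))\Big(1+\frac{x}{\sqrt{\kappa^2-1}}\Big)+\zeta(x)\frac6\kappa .$$

For $x>0$ we have $Y_x\ge0$ and $Y_\kappa<0$. Hence there is a smooth function $f\ge0$, equal to $1$ for $x\le\frac13$ and to $0$ for $x\ge\frac23$, with

$$f(x,Y(x,\kappa))=\kappa Y_x\big/\sqrt{1+Y_x^2}\qquad(x\ge0,\ 2\le\kappa\le3).$$

Equivalently, $Y_x=f/\sqrt{\kappa^2-f^2}$. Let $\gamma$ be smooth and nondecreasing, with $\gamma=\pi/4$ on $(-\infty,1]$ and $\gamma=\pi/2$ on $[2,\infty)$. Define

$$\mathcal E:=-\int_1^yf(x,v)\,dv-6\,\zeta(x-1)\int_0^\varphi\sin\gamma(v)\,dv,$$

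and start at $(x,y,\varphi)=(0,1,0)$. The radial stress is $f$, and the angular stress is $6\zeta(x-1)\sin\gamma(\varphi)/y$.

Choose the load so that $\|\sigma\|=\kappa$ and $p\ge0$, and let $\dot z=\sigma$. The state follows $y=Y(x,\kappa)$. It reaches $x=2$ with $p>0$, $y=6/\kappa$ and $\varphi\le\frac12$. Afterwards, $p=\kappa\cos\gamma(\varphi)$. When $\varphi=3$, let the state and the load remain constant. Choose $T$ so that this rest lasts at least one unit of time for every $\kappa\in(2,3)$. This gives a process in $\mathcal F(\kappa)$ with Lipschitz load and state.

Suppose that a sequence of viscous processes converges to it. States and stresses then converge uniformly. In particular, $p_\varepsilon\ge c$ while $x_\varepsilon\le1$, and in this range

$$\frac{dy_\varepsilon}{dx}=\frac f{\sqrt{\|\sigma_\varepsilon\|^2-f^2}},\qquad\|\sigma_\varepsilon\|\ge\kappa(1+\varepsilon\lambda_\varepsilon)\ \text{ during motion}.$$

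Integrating over $x\le\frac13$ and using the Cauchy–Schwarz inequality, we obtain

$$Y-y_\varepsilon\ge c\,\varepsilon\int\dot x_\varepsilon^2\,dt\ge c\,\varepsilon\qquad\text{at }x=\tfrac13 .$$

On $[\frac13,\frac23]$, the function $y_\varepsilon$ is a subsolution of the Lipschitz equation solved by $Y$. The gap therefore shrinks at most by a fixed factor. Afterwards $y_\varepsilon$ is constant, so $y_\varepsilon\le6/\kappa-c\varepsilon$.

During the last unit of time, the angular stress is thus at least $\kappa+c\varepsilon$. By (3.1), $\dot\varphi_\varepsilon\ge c$ there. This contradicts uniform convergence to a state at rest.

**Example 7.2 (Exceptional values occur).** *For every $m\ge2$ and $n=m+2$, reverse approximation can fail for $\mathcal R=\|\cdot\|$.*

Let $\Theta$ be smooth, with $\Theta'=1$ on $(-\infty,\frac12]$, $\Theta'>1$ on $(\frac12,1)$, and $\Theta'=1+(\varphi-1)^2$ near $1$. Let $\psi\not\equiv0$ be smooth and supported in $(0,\frac12)$, with $0\le\psi\le1$. Set

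$$\mathcal E:=-\Theta(\varphi)-\psi(\varphi)\|x\|^2(1-y).$$

Take $T=2$ and $\ell=0$. There is a feasible process with $x=0$ and $y=1$: it follows $\varphi=t$ up to $t=\frac12$, jumps to $\varphi=1$, and rests there.

Suppose that viscous processes converge to it. We omit their index and write $d\tau=\lambda\,dt$. Then $x$, $1-y$ and $p=\ell+2\psi(1-y)x$ tend to zero uniformly, and $\dot\varphi$ is comparable to $\lambda$. The radial stress is $-\psi\|x\|^2$, so $1-y$ increases from $0$ to $d:=\int\psi\|x\|^2d\tau$.

For $t\in[1,2]$ we have $\varepsilon\dot\varphi\ge c\,(d+(\varphi-1)^2)$. If $d>0$, separation of variables gives $1\le C\varepsilon/\sqrt d$. Hence $d\le C\varepsilon^2$.

On the support of $\psi$, the angular stress lies in $[1,1+Cd]$. By (3.1),

$$c\|p\|^2\le\varepsilon\lambda\le C\big(\|p\|^2+\psi\|x\|^2+d\big)$$

there. The Cauchy–Schwarz inequality gives $\int\psi^3\lambda^2dt\ge c$. Consequently $\int\psi^3\|p\|^2d\tau\ge c\varepsilon$, and by Hölder's inequality

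$$X:=\int\psi^3\|p\|^3d\tau\ge c\,\varepsilon^{3/2}.$$

On the other hand, $\dot x=\lambda p$ and $\|\dot p\|\le\|\dot\ell\|+C\lambda(d+\psi\|x\|^2)$. Integration by parts yields

$$X=-\int\Big\langle x,\frac d{dt}\big(\psi^3\|p\|\,p\big)\Big\rangle dt\le C\sqrt{\varepsilon d}\,\|\dot\ell\|_{L^2}+Cd+C\sqrt{dX}.$$

Since $\|\dot\ell\|_{L^2}\to0$ and $d\le C\varepsilon^2$, it follows that $X/\varepsilon^{3/2}\to0$. This is a contradiction.

**Example 7.3 (Anisotropic friction).** *For $\mathcal R(v)=\kappa\sum_i|v_i|$ and any $n\ge2$, reverse approximation can fail for every $\kappa>0$ although $\dim U=n-1$.*

Take $U=\{v:v_1=v_2\}$, $z_0=0$ and $\mathcal E(z)=\frac12\|z\|^2+2z_1z_2+z_1^2z_2^2$. By symmetry and uniqueness, every viscous solution satisfies $z_1=z_2$. However, the load $\ell(t)=(2\kappa t/T)(1,1,0,\dots,0)$ admits the feasible solution $z=((\ell_1-\kappa)_+,0,\dots,0)$.

**Remark 7.4.** In Examples 7.1 and 7.3, the optimal values also fail to converge for a suitable objective. Let $(\ell_d,z_d)$ be the process constructed there, and take $L(t,z)=\|z-z_d(t)\|^2$ and $j(z)=\|z-z_d(T)\|^2$. Then $\min_{\mathcal F}J=0$.

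Suppose that the viscous minima tend to zero along a sequence. The loads then converge strongly to $\ell_d$, and Proposition 3.2 gives a limit process with $J=0$. Since $z_d$ is continuous, every jump of this limit would return to its starting point. This is impossible, because $\mathcal E-\langle\ell,\cdot\rangle$ decreases strictly along a nonconstant jump by (3.2). The limit is therefore $(\ell_d,z_d)$, which the examples exclude. Hence $\liminf_{\varepsilon\searrow0}\min_{\mathcal F_\varepsilon}J>0$, even though the optimal state is Lipschitz continuous.
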